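# Saturation and Optimal Worst-Case Exponents for Multivariate Random Weight Neural Network Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random weight neural networks (RWNNs) fit the output layer of a shallow network whose $K$ neurons are drawn at random. Ballarin, Gonon and Grigoryeva proved the approximation rate $K^{-1/2-\beta/(d+1)}$ for Lipschitz activations and $\beta$-Hölder sources. For bounded hidden parameters and dimension $d\ge2$, we show that the best exponent valid for all Lipschitz activations is $1/2+1/d$, both in $L^2$ and in sup-norm. I.i.d. neurons attain this exponent for every bounded source. Conversely, for any larger exponent there is a $C^1$ activation for which no nonzero target attains it, under independent sampling with bounded average density. The proof bounds the error of each fixed target from below by the conditioning of the sieve. For activations of exact smoothness $s\in(1/2,d/2)$ and i.i.d. sampling with bounded density, it gives the exact order $K^{-1/2-s/d}$ for every non-polynomial target with a bounded source. We also show that the optimal worst-case exponent of the squared ridge risk is $(d+2)/(2d+2)$. In an explicit example with Lipschitz sources, no deterministic choice of width and penalty reaches the minimax rate.

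## 1 Introduction

A random weight neural network (RWNN) is a linear combination of neurons $x\mapsto\sigma(A^\top x+B)$ whose parameters are sampled once and never trained (Rahimi and Recht, 2007). Ballarin, Gonon and Grigoryeva (2026), henceforth BGG, use the span of $K$ such neurons as a regression sieve on a cube in $\mathbb R^d$. They assume that $\sigma$ is Lipschitz and that the target is an average of neurons weighted by a $\beta$-Hölder source. They prove the approximation rate $K^{-1/2-\beta/(d+1)}$, show that the sieve becomes ill-conditioned, and derive rates for ridge regression. Their approximation exponent is optimal for the quadrature problem on which their construction rests. A fitted network, however, may use any output weights. We determine how much this freedom can gain.

For trainable networks, covering the parameter set gives the exponent $1/2+1/(d+1)$ for general Lipschitz activations (Makovoz, 1996; Chen and White, 1999; Siegel and Xu, 2024). Bach (2017) converts spectral decay into random feature rates when the sampling law is adapted to leverage scores. For ReLU$^m$, X. Liu et al. (2025) obtain the exponent $1/2+(2m+1)/(2d)$ up to a logarithm. He and Tian (2026) remove the logarithm by adding deterministic neurons.

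Lower bounds by dimension counting exhibit a hard target within a large class (Barron, 1993; Hsu et al., 2021), and so do not limit the rate for a given smooth target. The closest results for individual targets are the ReLU$^m$ saturation theorems of Mao and Xu (2025) and Y. Liu et al. (2026). They concern sufficiently smooth targets and depend on the minimal separation of the parameters, which costs a power of $K$ under random sampling. Our lower bound allows general activations of finite smoothness and requires neither separation nor smoothness of the target.

### 1.1 Preview of contributions

Throughout this preview, $d\ge2$ and the hidden parameters are bounded. Lower bounds assume a design density bounded above and below.

First, i.i.d. neurons with a Lipschitz activation attain the exponent $1/2+1/d$ for every bounded source, in $L^2$ and in sup-norm (Theorem 3.1). The sampling law is arbitrary, and stratification is unnecessary.

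Second, this exponent cannot be raised by any assumption on a nonzero target. Theorem 3.2 shows that independent features can approximate a fixed target well only if their Gram matrix is ill-conditioned. For independent sampling with bounded average density, Theorem 3.3 turns this into a lower bound in terms of the smoothness $s$ of the activation. For $1/2<s<d/2$ and i.i.d. sampling, the bound has the exact order.

Third, we identify the optimal worst-case exponents for the effective dimension and the ridge risk. Theorem 4.2 constructs a $C^1$ activation for which ridge regression misses the minimax rate over Lipschitz sources by a power of $n$, for every deterministic width and penalty.

Fourth, for $d\ge3$ we give a $C^1$ activation for which no estimator attains, uniformly over the source class, the sup-norm rate that BGG derive under a stability hypothesis (Proposition 4.2).

**Table 1.** Exponents valid for all Lipschitz activations, $d\ge2$.

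| Quantity | Base | BGG | Optimal |
|---|---|---|---|
| $L^2$ and sup-norm approximation | $1/K$ | $\frac12+\frac{\beta}{d+1}$ | $\frac12+\frac1d$ |
| Effective dimension | $K/\lambda$ | $\frac{d+1}{d+3}$ | $\frac d{d+2}$ |
| Squared $L^2$ error of ridge | $1/n$ | below $\frac{d+3}{2d+4}$, under stability | $\frac{d+2}{2d+2}$ |
| Sup-norm estimation error | $1/n$ | above $\frac14$, under stability | $\frac{1+\beta}{2+2\beta+d}$ |

The last entry refers to the best estimator in the setting of Proposition 4.2.

Section 2 states the model. Sections 3 and 4 treat approximation and estimation, and Section 5 concludes. The proofs are in Appendices A and B.

### 1.2 Notation

Unless another space is specified, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2(P_X)$. The Euclidean norm is $|\cdot|$, Lebesgue measure is $\mathrm{Leb}$, and the Fourier transform is $\mathscr F$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $K$, $n$, $\lambda$ or other running indices. We write $U_K\asymp_P a_K$ if $U_K/a_K$ and $a_K/U_K$ are both $O_P(1)$. The central difference is $\nabla_\eta v(t)=v(t+\eta)-v(t-\eta)$.

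## 2 Model and assumptions

### 2.1 Regression with RWNN sieves

We observe $n$ i.i.d. pairs with $Y_i=h(X_i)+\epsilon_i$, where $X_i\sim P_X$ lies in $\mathcal X=[-1,1]^d$ and $\mathbb E[\epsilon_i\mid X_i]=0$. Let $\Pi\subset[-R,R]^{d+1}$ be compact, with $R\ge1$. For $\theta=(A,B)\in\Pi$, put $\phi_\theta(x)=\sigma(A^\top x+B)$.

The parameters $\theta_1,\dots,\theta_K$ are independent of the data. With $\phi_j=\phi_{\theta_j}$, define
$$\mathcal H_K=\operatorname{span}(\phi_1,\dots,\phi_K),\qquad \Delta_K=\operatorname{dist}(h,\mathcal H_K),\qquad \Gamma_K=(\langle\phi_i,\phi_j\rangle)_{i,j\le K}.$$
The eigenvalues of $\Gamma_K$ are $\gamma_1\ge\gamma_2\ge\cdots$, and the effective dimension is $\mathcal N_{K,\lambda}=\sum_i\gamma_i/(\gamma_i+\lambda)$. The ridge estimator $\widehat h_{K,\lambda}=\sum_j\widehat c_j\phi_j$ minimizes
$$\frac1n\sum_{i=1}^n\Big(Y_i-\sum_jc_j\phi_j(X_i)\Big)^2+\lambda|c|^2.$$
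For $\lambda=0$ we take the minimum-norm solution.

**Assumption 1** (Bounded source). The $\theta_j$ are i.i.d. with law $\mu$ on $\Pi$, and $h=\int f(\theta)\phi_\theta\,d\mu(\theta)$ for a measurable $f$ with $|f|\le1$.

### 2.2 Activations and sampling schemes

The next two assumptions are alternatives. Each specifies an index $s$.

**Assumption 2** (Lipschitz activation). The activation is Lipschitz on bounded intervals, and $P_X$ is arbitrary. We set $s=1$.

**Assumption 3** (Exact smoothness). The density of $P_X$ is bounded above and below, $\sigma$ is continuous, and $s>1/2$. There are integers $r>s+d/2$ and $q\ge0$, a closed set $S\subset\mathbb R$, and $c_0>0$ such that:

1. On each bounded interval, $\sigma$ agrees with some $\tilde\sigma\in L^2(\mathbb R)$ satisfying $\int_{|\tau|\ge T}|\mathscr F\tilde\sigma|^2\lesssim T^{-2s}$ for $T\ge1$.
2. For $t_0\in S$, $0<\ell\le1$ and $0<\eta\le c_0\ell$, we have $\int_{t_0-\ell}^{t_0+\ell}|\nabla_\eta^r\sigma|^2\ge c_0\ell\eta^{2s}$.
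3. On each component of $\mathbb R\setminus S$, $\sigma$ is a polynomial of degree less than $q$.

A target is *nontrivial* if it is not almost everywhere equal to a polynomial of degree less than $q$. For $q=0$ this means $h\ne0$.

**Example 1** (Lacunary activations). Let $s>1/2$ and
$$\sigma(t)=\sum_{k\ge0}a_k\cos(2^kt),\qquad 0\le a_k\le2^{-ks},\qquad a_k=2^{-ks}\text{ for even }k.\tag{2.1}$$
Conditions 1–3 hold with $S=\mathbb R$ and $q=0$. If $s>1$, then $\sigma$ is $C^1$ with bounded derivative.

**Example 2** (Spline activations). Let $\sigma$ be a spline of degree $m\ge1$ with a finite nonempty set $S$ of simple knots. Conditions 1–3 hold with $s=m+1/2$ and $q=m+1$. This covers ReLU$^m$, leaky ReLU and hard tanh.

**Assumption 4** (Diffuse sampling). The $\theta_j\in\Pi$ are independent. Their laws $\mu_j$ may depend on $K$ and satisfy $\sum_{j\le K}\mu_j\le CK\,\mathrm{Leb}$.

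This includes i.i.d. sampling from a law $\mu$ with bounded density. Conditionally on the allocations, it also includes BGG's stratification of such a law, provided that the cells have mass at least $c/K$ and any padding neurons are drawn from $\mu$.

## 3 Approximation limits of RWNNs

### 3.1 $L^2$ and sup-norm approximation with bounded sources

Set
$$\rho_K^2=\frac1{K^2}\sum_{i=1}^Ki^{-2s/d}.$$
Then $\rho_K\asymp K^{-1/2-s/d}$ if $2s<d$, and $\rho_K\asymp\sqrt{\log K}/K$ if $2s=d$.

**Theorem 3.1** (Approximation by i.i.d. neurons). *Under Assumptions 1 and 2, for each $K\ge2$ there is a random $h_K\in\mathcal H_K$ with*
$$\sup_{x\in\mathcal X}\mathbb E|h_K(x)-h(x)|^2\le C\rho_K^2,\qquad \mathbb E\|h_K-h\|_\infty\le C\rho_K\log K.$$
*The constant depends only on $d$, $R$ and $\sigma$.*

For $d\ge2$ this improves the exponents in Theorems 3.1 and 3.5 of BGG. It also covers their sign-valued sources, without using the sign sets to sample the neurons.

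For ridge regression we need to control the output weights as well. Let
$$J_K=\min_{c\in\mathbb R^K}\Big\{\Big\|h-\sum_jc_j\phi_j\Big\|^2+\lambda|c|^2\Big\}.$$

**Proposition 3.1** (Penalized approximation). *Under Assumption 1 and either Assumption 2 or 3, $\mathbb EJ_K\le C(\rho_K^2+\lambda/K)$ for all $\lambda\ge0$.*

### 3.2 Approximation requires ill-conditioning

The next result holds in any separable Hilbert space.

**Theorem 3.2** (Conditioning barrier). *Let $\phi_1,\dots,\phi_K$ be independent random vectors, and let $(\phi_{K+1},\dots,\phi_{2K})$ be an independent copy. Let $D_j$ be the distance from $\phi_j$ to the span of the other $2K-1$ vectors. Fix $h$ and $g$ with $\|g\|\le1$, and put*
$$Z=\sum_{j=1}^{2K}\frac{\langle\phi_j,g\rangle^2}{D_j^2},\qquad 0/0:=0.$$
*Then, for all $y,z>0$,*
$$\mathbb P\Big(\Delta_K<\frac{|\langle h,g\rangle|}{1+y}\Big)^2\le\mathbb P(Z>z)+\frac{2z}{y^2}.$$

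**Remark 1** (Interpretation). If $\Gamma_{2K}$ is invertible, then $D_j^{-2}=(\Gamma_{2K}^{-1})_{jj}$. Suppose that the features are uniformly bounded and that $\lambda_{\min}(\Gamma_{2K})\ge\omega_K$ with probability tending to one. Every nonzero target then has error at least of order $\sqrt{\omega_K/K}$ in probability. Thus beating the Monte Carlo rate for even one nonzero target forces ill-conditioning.

This resembles the uncertainty relation of Schaback (1995), which concerns worst-case kernel interpolation. Comparing two parameter families also appears in the deterministic inverse theorems of Y. Liu et al. (2026). Here the symmetry between the copies replaces their separation condition.

### 3.3 Saturation for every nontrivial target

**Theorem 3.3** (Saturation). *Let Assumptions 3 and 4 hold, and let $h\in L^2(P_X)$ be nontrivial. Fix $p\in(0,1]$ with $p<d/(2s)$. There is a constant $C$, depending also on $h$ and $p$, such that*
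$$\mathbb P\big(\Delta_K<\varepsilon K^{-1/(2p)-s/d}\big)\le C\varepsilon^{p/2}\qquad(K\ge1,\ \varepsilon>0).$$

**Corollary 3.1** (Sharp exponents).

*(a) Let Assumptions 1 and 3 hold with $2s<d$. If $\mu$ has a bounded density and $h$ is nontrivial, then*
$$\Delta_K\asymp_PK^{-1/2-s/d}.$$

*(b) Let $d\ge2$ and $\varepsilon>0$, and let $P_X$ have a density bounded above and below. There is a $C^1$ activation with bounded derivative such that, under Assumption 4, every nonzero $h\in L^2(P_X)$ satisfies*
$$K^{1/2+1/d+\varepsilon}\Delta_K\to\infty\quad\text{in probability}.$$

Part (a) combines Proposition 3.1 with the case $p=1$. For part (b), use Example 1 with $s>1$ and $p$ both close to one. The sup-norm error is at least $\Delta_K$, so both exponents in Theorem 3.1 are optimal for $d\ge2$.

## 4 Ridge-regularized estimation

### 4.1 Spectral decay and effective dimension

**Proposition 4.1** (Spectrum).

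*(a) Under Assumption 2 or 3, every choice of parameters in $\Pi$ satisfies*
$$\gamma_k\le CKk^{-1-2s/d},\qquad \mathcal N_{K,\lambda}\le C(K/\lambda)^{d/(d+2s)}.$$

*(b) Let Assumption 3 hold, and let the $\theta_j$ be i.i.d. with bounded density. Suppose that, with positive probability, $A^\top x+B\in S$ for some $x\in(-1,1)^d$. Then*
$$\mathbb P(\gamma_k\ge cKk^{-1-2s/d})\ge c\qquad(1\le k\le cK).$$

For Lipschitz activations, part (a) replaces $d+1$ by $d$ in BGG's spectral bounds. Since $\gamma_k\ge\lambda$ implies $\mathcal N_{K,\lambda}\ge k/2$, Example 1 with $s\downarrow1$ shows that neither exponent in (a) can be improved.

### 4.2 $L^2$ estimation

Put $\nu=(d+2s)/(2d+2s)$. Widths and penalties below are deterministic, and expectations include the hidden parameters.

**Theorem 4.1** (Ridge risk). *Let Assumption 1 hold.*

*(a) Let Assumption 2 or 3 hold with $2s<d$, and let $\operatorname{Var}(\epsilon_i\mid X_i)$ be bounded. If $K\asymp n^{1-\nu}$ and $\lambda\asymp Kn^{-\nu}$, then, uniformly in $f$,*
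$$\mathbb E\|\widehat h_{K,\lambda}-h\|^2\le Cn^{-\nu}.$$
*If $2s=d$, the same holds with an additional factor $\log n$.*

*(b) Under the conditions of Corollary 3.1(a), let $\operatorname{Var}(\epsilon_i\mid X_i)$ be bounded away from zero. For every $C_0$ there is $c>0$ such that, for large $n$,*
$$\inf_{K\ge1}\ \inf_{0\le\lambda\le C_0Kn^{-\nu}}\mathbb E\|\widehat h_{K,\lambda}-h\|^2\ge cn^{-\nu}.$$

Part (b) includes unregularized least squares of any width. It leaves open whether a heavier penalty can always exploit a smooth source. The next example shows that it cannot.

For a convex body $\mathcal A\subset\mathbb R^d$, the *uniform model* has $\mu$ uniform on $\mathcal A\times[-\pi,\pi]$, $P_X$ uniform, and independent standard Gaussian errors. It satisfies BGG's regular sampling assumption. Let $\mathcal S_\beta$ be the set of targets in Assumption 1 whose source has $\beta$-Hölder constant at most one.

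**Theorem 4.2** (No width or penalty is minimax). *Let $d\ge2$ and $\varepsilon>0$. Consider the uniform model with $\mathcal A=\{A:|A-e_1|\le1/4\}$. There is a fixed $C^1$ activation with bounded derivative such that, for all large $n$,*
$$\sup_{h\in\mathcal S_1}\ \inf_{K\ge1,\ \lambda\ge0}\mathbb E\|\widehat h_{K,\lambda}-h\|^2\ge c\,n^{-\frac{d+2}{2d+2}-\varepsilon}.$$
*For the same activation, a series estimator has risk $O\big(n^{-\frac{d+4}{2d+4}}\big)$ uniformly over $\mathcal S_1$.*

The supremum is outside the infimum, so the tuning may depend on the target. The hard target depends on $n$. The activation has large Fourier coefficients at even octaves and very small ones at odd octaves. A target built from an odd octave is recovered only with a small penalty, and the even octaves then fit the noise.

### 4.3 Sup-norm estimation

**Proposition 4.2** (Minimax sup-norm exponent). *Consider any uniform model and $\beta\in(0,1]$.*

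*(a) For every Lipschitz activation, $\mathcal S_\beta$ is bounded in $C^{1,\beta}(\mathcal X)$. Hence the sup-norm rate $(\log n/n)^{(1+\beta)/(2+2\beta+d)}$ of Stone (1982) is attainable.*

*(b) For the activation (2.1) with $a_k=2^{-ks}$ for all $k$, every estimator $\tilde h$ satisfies*
$$\sup_{h\in\mathcal S_\beta}\mathbb P\big(|\tilde h(0)-h(0)|\ge c\,n^{-(s+\beta)/(2s+2\beta+d)}\big)\ge\tfrac14.$$

**Remark 2** (Comparison with BGG). Corollary 4.10 of BGG has exponent $m/(2m+1)$ with $m=1/2+\beta/(d+1)$. For $d\ge3$ and $s$ close to one, $(s+\beta)/d<m$. Their stability hypothesis therefore cannot be dropped from a bound that is uniform over the source class. Related obstructions to sup-norm learning are given by Chen, Long and Wu (2023).

## 5 Conclusion

In dimension $d\ge2$, the best approximation and ridge exponents valid for all Lipschitz activations are $1/2+1/d$ and $(d+2)/(2d+2)$. Bounded sources suffice to attain them, and Hölder sources do not improve them. We have not determined the exponents for $d=1$, the exact saturation order when $2s\ge d$, or the optimal logarithmic factors. The ridge lower bounds do not cover tuning rules that depend on the responses.

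## Appendix A Proofs for RWNN approximation

### A.1 Verification of the examples

*Example 1.* Take $\tilde\sigma=\chi\sigma$ with a smooth cutoff $\chi$. The terms with $2^k\ge T/2$ have total $L^2$ norm $O(T^{-s})$. On $|\tau|\ge T$, the other terms contribute $O(T^{-s})$ because $\mathscr F\chi$ decays rapidly. This proves condition 1.

For condition 2, write
$$\nabla_\eta^r\sigma(t)=\sum_kb_k\cos(2^kt+r\pi/2),\qquad b_k=a_k\big(2\sin(2^k\eta)\big)^r.$$
Since $r>s$, we have $\sum_k|b_k|\lesssim\eta^s$. Choose an even $k$ with $2^k\eta\in(1/4,1]$, so that $|b_k|\gtrsim\eta^s$. Integrate against $\chi_0((t-t_0)/\ell)e^{-i2^kt}$, where $\chi_0\in C_c^\infty(-1,1)$ has integral one.

The frequency $2^k$ contributes $\ell|b_k|/2$ in modulus. Every other frequency is at distance at least $1/(8\eta)$ from it, so integration by parts bounds their total contribution by $C\eta^{s+1}$. For small $c_0$, the integral therefore has modulus at least $c\ell\eta^s$. Cauchy–Schwarz gives condition 2.

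*Example 2.* Condition 1 follows from $|\mathscr F(\chi\sigma)(\tau)|\lesssim|\tau|^{-m-1}$. For small $\eta$ and $t$ near a knot $t_0$, $\nabla_\eta^r\sigma(t)$ is a fixed nonzero multiple of $\eta^mF((t-t_0)/\eta)$. Here $F=\nabla_1^r(\cdot)_+^m$ is nonzero and supported in $[-r,r]$. The integral in condition 2 is thus at least $c\eta^{2m+1}$. ∎

### A.2 Eigenvalues and Gram–Schmidt residuals

We use the Eckart–Young identity
$$\sum_{i>k}\gamma_i=\min_{\dim W\le k}\sum_{j\le K}\operatorname{dist}(\phi_j,W)^2.\tag{A.1}$$
The determinant argument below is borrowed from the analysis of greedy algorithms (DeVore et al., 2013; Li and Siegel, 2024).

**Lemma A.1.** *Let Assumption 2 or 3 hold, and take any $K$ parameters in $\Pi$.*

*(a) For $k\ge1$, $\sum_{i>k}\gamma_i\le CKk^{-2s/d}$ and $\gamma_k\le CKk^{-1-2s/d}$.*

*(b) For $\lambda>0$, apply unnormalized Gram–Schmidt to the vectors $\phi_j\oplus\sqrt\lambda\,e_j\in L^2(P_X)\oplus\ell_2$. The $m$th largest squared residual norm is at most $C_1(\lambda+m^{-2s/d})$.*

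*Under Assumption 2, the constants do not depend on $P_X$.*

*Proof.* **Step 1.** We find a space $W$ of dimension at most $k$ within distance $Ck^{-s/d}$ of every neuron. Under Assumption 2, take the piecewise constants on $\lfloor k^{1/d}\rfloor^d$ equal cubes.

Under Assumption 3, let $a=\|A\|_\infty>0$ and $T\ge R$. Split $\tilde\sigma$ at frequency $T/a$. Integrating first in a coordinate with $|A_i|=a$ shows that the high-frequency part of $\phi_\theta$ has squared norm at most
$$Ca^{-1}(T/a)^{-2s}\lesssim T^{-2s}.$$
In the low-frequency part, $|\tau A^\top x|\le dT$. The Taylor polynomial of $e^{i\tau A^\top x}$ of degree less than $N=\lceil2edT\rceil$ therefore has error at most $2^{-N}$. Moreover, $\mathscr F\tilde\sigma\in L^1$ because $s>1/2$.

Hence the polynomials of degree less than $N$ approximate every neuron within $CT^{-s}$, trivially so when $A=0$. Take $T\asymp k^{1/d}$, or $W=\{0\}$ for bounded $k$.

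**Step 2.** The tail bound follows from (A.1). The eigenvalue bound follows from $\gamma_1\lesssim K$ and $\gamma_k\le(2/k)\sum_{i>\lfloor k/2\rfloor}\gamma_i$.

**Step 3.** Retain the $m$ vectors with the largest residuals, and let $\Gamma$ be the Gram matrix of their neurons. Deleting the other vectors can only increase these residuals. By part (a), the product of their squared norms is at most
$$\det(\Gamma+\lambda I_m)\le\prod_{i=1}^mC(\lambda+m^{-2s/d})(m/i)^{1+2s/d}.$$
Part (b) follows from $m^m/m!\le e^m$. ∎

### A.3 Upper bounds

The next lemma controls the residuals at every point at once. Its layered construction is inspired by Auer (2002). Its Bessel step is a form of the online ridge identity of Zhdanov and Kalnishkan (2013).

**Lemma A.2.** *Under Assumption 2, for $K\ge2$ there are coefficients $c_{kj}$, measurable in $\theta_1,\dots,\theta_k$, with the following property. For every parameter sequence, the functions $\psi_k=\phi_k-\sum_{j<k}c_{kj}\phi_j$ satisfy*
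$$\sum_jc_{kj}^2\le C,\qquad \sup_{x\in\mathcal X}\sum_{k\le K}\psi_k(x)^2\le CK^2\rho_K^2.$$

*Proof.* **Step 1.** Let $N$ be the least power of two with $N\ge K$. We use stages $M=N,N/2,\dots,2$, and present the neurons in order to stage $N$.

Stage $M$ has a grid $G$ of at most $M$ points, with covering radius at most $CM^{-1/d}$. Let $P_G$ be its uniform law, and put $\lambda=M^{-2/d}$. The stage applies Gram–Schmidt in $L^2(P_G)\oplus\ell_2$ to the vectors $\phi_j\oplus\sqrt\lambda\,e_j$ of all the neurons it receives. The residual of neuron $k$ is
$$z_k=\chi_k\oplus\sqrt\lambda\,b_k,\qquad \chi_k=\sum_{j\le k}b_{kj}\phi_j,\qquad b_{kk}=1.$$
If $\|z_k\|^2\le5C_1\lambda$, the stage outputs $\psi_k=\chi_k$, and then $|b_k|^2\le5C_1$. Otherwise it also passes $\phi_k$ to stage $M/2$.

By Lemma A.1(b) with $m=M/2$, fewer than $M/2$ neurons are passed on. Thus stage $M$ receives at most $M$ neurons, and stage 2 passes on none.

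**Step 2.** Fix $x$ and a nearest point $x'\in G$. With $j$ ranging over the neurons received by the stage, put
$$a_x=|G|\mathbf 1_{\{x'\}}\oplus\lambda^{-1/2}\big(\phi_j(x)-\phi_j(x')\big)_j.$$
Then $\langle z_k,a_x\rangle=\chi_k(x)$. The Lipschitz property gives $\|a_x\|^2\le CM$. The $z_k$ are orthogonal, so Bessel's inequality yields
$$\sum_k\chi_k(x)^2/\|z_k\|^2\le CM.$$
The outputs of stage $M$ therefore contribute at most $CM^{1-2/d}$ to $\sum_k\psi_k(x)^2$. Finally, $\sum_MM^{1-2/d}\le2\sum_{i\le N}i^{-2/d}\lesssim K^2\rho_K^2$. ∎

*Proof of Theorem 3.1.* Put $\xi_k=f(\theta_k)\psi_k$, and let $\mathbb E_{k-1}$ denote conditioning on $\theta_1,\dots,\theta_{k-1}$. Since $\mathbb E_{k-1}[f(\theta_k)\phi_k]=h$, we have $\mathbb E_{k-1}\xi_k\in h+\mathcal H_{k-1}$. Therefore
$$h_K:=h+\frac UK\in\mathcal H_K,\qquad U:=\sum_{k\le K}(\xi_k-\mathbb E_{k-1}\xi_k).$$
Lemma A.2 gives $\sum_k\xi_k(x)^2\le\Sigma^2$ for all $x$, where $\Sigma=CK\rho_K\ge1$. Orthogonality of martingale differences proves the first claim.

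For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. With $t=\pm1/(2\Sigma)$, this gives
$$\mathbb E_{k-1}e^{t\xi_k(x)-t^2\xi_k(x)^2}\le e^{t\,\mathbb E_{k-1}\xi_k(x)}.$$
Iterating, $\mathbb E\exp\big(tU(x)-t^2\sum_k\xi_k(x)^2\big)\le1$. Hence $\mathbb Ee^{|U(x)|/(2\Sigma)}\le2e^{1/4}$.

By the coefficient bound in Lemma A.2, $U$ is $CK^{3/2}$-Lipschitz. Take a net of mesh $K^{-3/2}$ with $O(K^{3d/2})$ points. Jensen's inequality for the maximum over this net gives $\mathbb E\|U\|_\infty\lesssim\Sigma\log K$. ∎

*Proof of Proposition 3.1.* We use a randomized form of the recursion of Jones (1992). We may assume $h\ne0$ and, by monotonicity, $\lambda>0$. Let
$$\mathcal R_k=\lambda\Big(\lambda I+\sum_{j\le k}\phi_j\otimes\phi_j\Big)^{-1},\qquad d_k^2=\lambda+\langle\phi_k,\mathcal R_{k-1}\phi_k\rangle.$$
Then $J_k=\langle h,\mathcal R_kh\rangle$, and $d_k$ is the $k$th residual norm in Lemma A.1(b). The Sherman–Morrison formula gives
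$$J_{k-1}-J_k=\langle\mathcal R_{k-1}h,\phi_k\rangle^2/d_k^2.$$
By the source representation and Cauchy–Schwarz,
$$(\mathbb EJ_{k-1})^2=\big(\mathbb E[f(\theta_k)\langle\mathcal R_{k-1}h,\phi_k\rangle]\big)^2\le(\mathbb EJ_{k-1}-\mathbb EJ_k)\,\mathbb Ed_k^2.$$
Thus $1/\mathbb EJ_k-1/\mathbb EJ_{k-1}\ge1/\mathbb Ed_k^2$. Summing, and comparing the harmonic and arithmetic means, gives $\mathbb EJ_K\le K^{-2}\,\mathbb E\sum_kd_k^2$. Lemma A.1(b) completes the proof. ∎

### A.4 Lower bounds

*Proof of Theorem 3.2.* Put $u_j=\langle\phi_j,g\rangle$ and work on the event $\{Z<\infty\}$. Let $\phi_j^\perp$ be the component of $\phi_j$ orthogonal to the other $2K-1$ vectors. Set $w_j=u_jD_j^{-2}\phi_j^\perp$ if $u_j\ne0$, and $w_j=0$ otherwise. Then $\langle w_j,\phi_i\rangle=u_j\mathbf 1\{i=j\}$ and $\sum_j\|w_j\|^2=Z$. Define
$$w=\sum_{j\le K}(w_j-w_{K+j}).$$
The vector $g-w$ is orthogonal to the first copy, and $g+w$ is orthogonal to the second. Writing $\Delta_K'$ for the error of the second copy, we get
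$$2|\langle h,g\rangle|\le|\langle h,g-w\rangle|+|\langle h,g+w\rangle|\le(\Delta_K+\Delta_K')(1+\|w\|).$$
If both errors are below $|\langle h,g\rangle|/(1+y)$, then $\|w\|>y$.

Exchanging $\phi_j$ with $\phi_{K+j}$ preserves the joint law and $Z$. It changes the sign of the $j$th summand of $w$ and leaves the others unchanged. The cross terms therefore have mean zero on $\{Z\le z\}$, and
$$\mathbb E[\|w\|^2;Z\le z]=\sum_{j\le K}\mathbb E[\|w_j-w_{K+j}\|^2;Z\le z]\le2z.$$
The claim follows from Markov's inequality and the independence of the two errors. ∎

For the next lemma and the proof of Theorem 3.3, equivalence of norms lets us work in Lebesgue $L^2(\mathcal X)$. Fix $0<\varrho<1/(4R)$ and put
$$\mathcal X_0=[-1+3\varrho,1-3\varrho]^d,\qquad \Pi_0=\{\theta\in\Pi:A^\top x+B\in S\text{ for some }x\in\mathcal X_0\}.$$

**Lemma A.3** (Small-ball estimate). *Let Assumption 3 hold, and fix $\kappa\in(0,1)$. For every $k\ge1$, every subspace $V$ of dimension at most $k$, and every $t>0$,*
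$$\mathrm{Leb}\{\theta\in\Pi_0:\operatorname{dist}(\phi_\theta,V)\le t\}\le C(kt^{d/s})^\kappa.$$

*Proof.* We filter out low frequencies and then count dimensions. Let $\mathcal X_1=[-1+\varrho,1-\varrho]^d$ and $0<\delta\le\delta_0:=\varrho\min(c_0,1/r)$. The operator
$$Qv=(\nabla^r_{\delta e_i}v)_{i\le d}\in L^2(\mathcal X_1)^d$$
has norm at most $2^r\sqrt d$. For $b=R,R/2,\dots$, let $\Pi_b=\{\theta\in\Pi_0:b/2<\|A\|_\infty\le b\}$. These sets cover $\Pi_0$ up to a null set.

**Step 1.** We show that
$$\|Q\phi_\theta\|^2\gtrsim(b\delta)^{2s}\qquad(\theta\in\Pi_b).\tag{A.2}$$
Choose $x^0\in\mathcal X_0$ with $t_0=A^\top x^0+B\in S$, and $i$ with $|A_i|=a=\|A\|_\infty$. Fix the other coordinates within $\varrho/d$ of those of $x^0$. As $x_i$ ranges within $2\varrho$ of $x_i^0$, the argument $A^\top x+B$ covers $[t_0-a\varrho,t_0+a\varrho]$. Therefore
$$\|Q\phi_\theta\|^2\gtrsim a^{-1}\int_{t_0-a\varrho}^{t_0+a\varrho}|\nabla_{a\delta}^r\sigma|^2\gtrsim(a\delta)^{2s}.$$

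**Step 2.** We show that, for $w\in L^2(\mathcal X_1)^d$,
$$\int_{\Pi_b}\langle Q\phi_\theta,w\rangle^2d\theta\lesssim(b\delta)^{2s+d}\|w\|^2.\tag{A.3}$$
Replace $\sigma$ by $\tilde\sigma$, extend $w$ by zero, and enlarge the range of $B$ to $\mathbb R$. Plancherel's theorem in $B$ bounds the left side by
$$C\sum_i\int|\mathscr F\tilde\sigma(\tau)|^2\int_{\|A\|_\infty\le b}|\sin(\tau\delta A_i)|^{2r}\,|\mathscr Fw_i(\tau A)|^2\,dA\,d\tau.$$
By Plancherel's theorem in $A$, this is at most
$$C\|w\|^2\int|\mathscr F\tilde\sigma(\tau)|^2\min(1,|\tau|b\delta)^{2r}|\tau|^{-d}\,d\tau.$$
Sum over dyadic ranges of $\tau$, using condition 1 and $2r>2s+d$. This gives (A.3).

**Step 3.** Let $t=c_1(b\delta)^s$ with $c_1$ small. If $\theta\in\Pi_b$ and $\operatorname{dist}(\phi_\theta,V)\le t$, then (A.2) shows that the projection of $Q\phi_\theta$ onto $QV$ has squared norm at least $c(b\delta)^{2s}$. Sum (A.3) over an orthonormal basis of $QV$ and apply Markov's inequality. The set of such $\theta$ has measure at most $Ck(b\delta)^d\lesssim kt^{d/s}$.

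Varying $\delta$ covers all $t\le c_1(b\delta_0)^s$. For larger $t$, the same bound follows from $\mathrm{Leb}(\Pi_b)\lesssim b^d$. The contribution of $\Pi_b$ is thus at most
$$C\min(b^d,kt^{d/s})\le Cb^{d(1-\kappa)}(kt^{d/s})^\kappa,$$
which is summable over $b$. ∎

*Proof of Theorem 3.3.* Since $h$ is nontrivial, one of its distributional derivatives of order $q$ is nonzero. Choose $g=\partial^\alpha\varphi$ with $|\alpha|=q$ and $\varphi\in C_c^\infty((-1,1)^d)$, such that $\|g\|=1$ and $\langle h,g\rangle\ne0$. Choose $\varrho$ so that $\operatorname{supp}\varphi\subset\mathcal X_0$. A neuron with $\theta\notin\Pi_0$ is a polynomial of degree less than $q$ on $\mathcal X_0$, and hence is orthogonal to $g$. Therefore
$$Z\le\sup_\theta\langle\phi_\theta,g\rangle^2\,Z_0,\qquad Z_0:=\sum_{j\le2K}\mathbf 1\{\theta_j\in\Pi_0\}D_j^{-2}.$$

Let $V$ be the span of all $2K$ neurons, and let $V_{-j}\subset V$ omit the $j$th. Put $\mu_{K+j}=\mu_j$. By independence,
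$$\mathbb E[D_j^{-2p};\theta_j\in\Pi_0]=\mathbb E\int_{\Pi_0}\operatorname{dist}(\phi_\theta,V_{-j})^{-2p}d\mu_j\le\mathbb E\int_{\Pi_0}\operatorname{dist}(\phi_\theta,V)^{-2p}d\mu_j.$$
Choose $\kappa<1$ with $\kappa d/s>2p$. Subadditivity of $t\mapsto t^p$, Assumption 4 and Lemma A.3 give
$$\mathbb EZ_0^p\lesssim K\int_0^\infty t^{-2p-1}\min\{1,(Kt^{d/s})^\kappa\}\,dt\lesssim L_K^{2p},\qquad L_K:=K^{1/(2p)+s/d}.\tag{A.4}$$

It suffices to treat small $\varepsilon$. Apply Theorem 3.2 with $z=L_K^2/\varepsilon$ and $y=|\langle h,g\rangle|L_K/(2\varepsilon)\ge1$. This yields $\mathbb P(\Delta_K<\varepsilon/L_K)^2\lesssim\varepsilon^p+\varepsilon$. ∎

## Appendix B Proofs for spectral properties and estimation

Write $\Phi=(\phi_1,\dots,\phi_K)^\top$ and $\Gamma=\Gamma_K$. Put $\Gamma_\lambda=\Gamma+\lambda I$ and $\widehat\Gamma=n^{-1}\sum_i\Phi(X_i)\Phi(X_i)^\top$. We use $|\Phi(x)|^2\le CK$ and $(1-\nu)(1+2s/d)=\nu$ throughout.

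### B.1 Spectral decay

*Proof of Proposition 4.1.* Lemma A.1(a) gives the eigenvalue bound and $\mathcal N_{K,\lambda}\le k+CKk^{-2s/d}/\lambda$. Optimizing over $k$ proves (a) for $\lambda\le K$. For $\lambda>K$, use $\mathcal N_{K,\lambda}\le CK/\lambda$.

For (b), choose $\varrho$ with $p_0=\mu(\Pi_0)>0$. Form disjoint blocks of $m=\lceil16k/p_0\rceil$ neurons, and let $t=c'k^{-s/d}$ with $c'$ small. By Lemma A.3, each neuron is farther than $t$ from the span of the rest of its block with probability at least $p_0/2$. Hence, with probability at least $p_0/4$, a block contains $4k$ such neurons.

The inverse Gram matrix of these $4k$ neurons has trace at most $4k/t^2$. At least $2k$ eigenvalues of their Gram matrix are therefore at least $t^2/2$, and the eigenvalues beyond the $k$th sum to at least $kt^2/2$. By (A.1), such tail sums are superadditive over disjoint sets of neurons. For $K\ge m$, this gives
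$$\mathbb E\sum_{i>k}\gamma_i\gtrsim Kk^{-2s/d}.$$
For any integer $L\geq1$, Lemma A.1(a) gives $\sum_{i>k}\gamma_i\le Lk\gamma_k+CK(Lk)^{-2s/d}$. Taking $L$ large yields $\mathbb E\gamma_k\gtrsim Kk^{-1-2s/d}$. Together with the deterministic upper bound, this proves (b). ∎

### B.2 $L^2$ ridge estimation

*Proof of Theorem 4.1(a).* We follow BGG's ridge normalization. Condition on the neurons, and let $v=\Phi^\top c^*$ attain $J_K$. Then
$$\widehat c-c^*=(\widehat\Gamma+\lambda I)^{-1}\zeta,\qquad \zeta=\frac1n\sum_i\Phi(X_i)(Y_i-v(X_i))-\lambda c^*.$$
The normal equations for $c^*$ give $\mathbb E\zeta=0$. Since $|\Gamma_\lambda^{-1/2}\Phi|^2\lesssim K/\lambda\asymp n^\nu$,
$$\mathbb E|\Gamma_\lambda^{-1/2}\zeta|^2\lesssim(K+n^\nu J_K)/n.$$

We use the matrix Chernoff inequality (Tropp, 2012). For $n$ i.i.d. positive semidefinite $K\times K$ matrices with mean $I$ and norm at most $L$, their average fails to dominate $I/2$ with probability at most $Ke^{-n/(8L)}$. Apply this to $\Gamma_\lambda^{-1/2}(\Phi(X_i)\Phi(X_i)^\top+\lambda I)\Gamma_\lambda^{-1/2}$. Outside an event of probability at most $Ke^{-cK}$, we have $\widehat\Gamma+\lambda I\succeq\Gamma_\lambda/2$, and so
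$$\|\widehat h_{K,\lambda}-v\|\le2|\Gamma_\lambda^{-1/2}\zeta|.$$
The exceptional event does not depend on the errors. Its contribution is negligible because $\|\widehat h_{K,\lambda}\|^2\lesssim(K/\lambda)\,n^{-1}\sum_iY_i^2$. The risk is thus $O(\mathbb EJ_K+K/n)$, and Proposition 3.1 applies. ∎

**Lemma B.1** (Variance). *Under the conditions of Proposition 4.1(b), let the conditional error variance be bounded away from zero. Fix $C_0$. For large $n$, all $K\ge n^{1-\nu}$, all $0\le\lambda\le C_0Kn^{-\nu}$ and every $h$,*
$$\mathbb E\|\widehat h_{K,\lambda}-h\|^2\ge cn^{-\nu},$$
*where $c$ does not depend on $h$.*

*Proof.* **Step 1.** Let $k=\lfloor\eta n^{1-\nu}\rfloor$ for a small constant $\eta$. By Proposition 4.1(b), $\gamma_k\ge\lambda_*:=cKk^{-1-2s/d}$ with probability at least $c$. Condition on such neurons. For small $\eta$, we have $\lambda\le\lambda_1:=\lambda_*/6$ and
$$\mathbb E\big\|\Gamma_{\lambda_1}^{-1/2}(\widehat\Gamma-\Gamma)\Gamma_{\lambda_1}^{-1/2}\big\|_F^2\le\frac{CK\mathcal N_{K,\lambda_1}}{n\lambda_1}\le\frac{Ck^{2+2s/d}}n\le\frac1{16}.$$
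Thus $\Gamma\preceq2\widehat\Gamma+\lambda_1I$ with probability at least $3/4$.

The leading eigenvectors of $\Gamma$ give orthonormal functions $v_i=\Phi^\top b_i$, $i\le k$, with $|b_i|^2\le1/\lambda_*$. Let $\mathbf v_i=(v_i(X_l))_{l\le n}$. With probability at least $3/4$, $\sum_i|\mathbf v_i|^2\le4nk$. Condition on a design for which both events hold.

**Step 2.** Write $\widehat h_{K,\lambda}=\Lambda Y$ with $\Lambda:\mathbb R^n\to L^2(P_X)$ linear. Then $v_i-\Lambda\mathbf v_i=\Phi^\top w_i$, where $w_i=\lambda(\widehat\Gamma+\lambda I)^{-1}b_i$. For $\lambda=0$, $w_i$ is the projection of $b_i$ onto $\ker\widehat\Gamma$. In both cases $|w_i|\le|b_i|$ and $w_i^\top\widehat\Gamma w_i\le\lambda|b_i|^2/4$. Hence
$$\|v_i-\Lambda\mathbf v_i\|^2=w_i^\top\Gamma w_i\le(\lambda/2+\lambda_1)/\lambda_*\le1/4.$$
It follows that
$$k/2\le\sum_{i\le k}\langle\Lambda\mathbf v_i,v_i\rangle\le\sqrt{4nk}\,\|\Lambda\|_{\rm HS}.$$
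The conditional variance of the estimator is therefore at least $c\|\Lambda\|_{\rm HS}^2\ge ck/(16n)\asymp n^{-\nu}$. ∎

*Proof of Theorem 4.1(b).* If almost every neuron avoided $S$ on the open cube, then $h$ would be a polynomial of degree less than $q$. So Lemma B.1 applies, and it covers $K\ge n^{1-\nu}$. For smaller $K$, Theorem 3.3 with $p=1$ gives $\mathbb E\Delta_K^2\gtrsim K^{-1-2s/d}\ge n^{-\nu}$. ∎

*Proof of Theorem 4.2.* Take $s>1$, $u>\max(s,d)$, and $p\in(0,1]$ with $p<d/(2s)$. Use the activation (2.1) with $a_k=2^{-ku}$ for odd $k$.

**Step 1.** Let $T=2^k$ with $k$ odd. The source $f(A,B)=T^{-1}\cos(TB)$ is admissible. Orthogonality in $B$ gives
$$h(x)=\tfrac12T^{-1-u}\,\mathbb E_A\cos(TA^\top x),$$
where $A$ is uniform on $\mathcal A$.

Fix an even $\varphi\in C_c^\infty((-1,1)^d)$ with $\|\varphi\|\le1$, $\mathscr F\varphi\ge0$ and $\mathscr F\varphi(0)>0$. A multiple of the convolution square of an even bump will do. Put $g(x)=\varphi(x)\cos(Tx_1)$. Then
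$$\langle\cos(\xi^\top\cdot+b),g\rangle=2^{-d-1}\cos(b)\big(\mathscr F\varphi(\xi-Te_1)+\mathscr F\varphi(\xi+Te_1)\big).$$
For $j\ne k$ and $A\in\mathcal A$, we have $|2^jA\pm Te_1|\ge3T/8$. The positivity and the rapid decay of $\mathscr F\varphi$ give, respectively,
$$\langle h,g\rangle\ge cT^{-1-u-d},\qquad \sup_\theta|\langle\phi_\theta,g\rangle|\le CT^{-u}.\tag{B.1}$$
Choose the least such $T$ with $T^{u-d}\ge C_2n^{\nu/2}$, where $C_2$ is a large constant. We show that this one target is hard for every $K$ and $\lambda$.

**Step 2.** Suppose that $\lambda\ge Kn^{-\nu}$. The conditional mean $v=\Phi^\top c$ of the estimator is the ridge fit to noiseless data. Comparison with $c=0$ gives $\lambda|c|^2\le\|h\|_\infty^2\le T^{-2-2u}$. By (B.1),
$$|\langle v,g\rangle|\le CT^{-u}\sqrt K\,|c|\le Cn^{\nu/2}T^{-1-2u}\le\tfrac12\langle h,g\rangle.$$
Jensen's inequality bounds the risk below by $cT^{-2(1+u+d)}$.

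**Step 3.** Suppose that $\lambda<Kn^{-\nu}$ and $K\ge n^{1-\nu}$. Lemma B.1 bounds the risk below by $cn^{-\nu}$.

**Step 4.** Suppose that $K<n^{1-\nu}$. Here $\Pi_0=\Pi$, so (A.4) and (B.1) give $\mathbb P(Z>z)\le1/8$ for $z=CT^{-2u}L_K^2$. Apply Theorem 3.2 with $y=4\sqrt z$. With probability at least $1/2$,
$$\Delta_K\gtrsim\frac{T^{-1-u-d}}{1+T^{-u}L_K}\gtrsim T^{-1-d}\min\big\{T^{-u},\ n^{-(1-\nu)(1/(2p)+s/d)}\big\}.$$

We have $T\asymp n^{\nu/(2u-2d)}$. As $s\downarrow1$, $p\uparrow1$ and $u\to\infty$, the exponents of $1/n$ in all three bounds on the squared risk tend to $(d+2)/(2d+2)$. Fixing $s$, $p$ and $u$ in terms of $\varepsilon$ proves the lower bound.

**Step 5.** Any $h\in\mathcal S_1$ has the expansion
$$h(x)=\sum_ka_k\operatorname{Re}\mathbb E_A\big[F_k(A)e^{i2^kA^\top x}\big],\qquad F_k(A)=\frac1{2\pi}\int_{-\pi}^\pi f(A,B)e^{i2^kB}dB.$$
Integration by parts gives $|F_k|\lesssim2^{-k}$. By Plancherel's theorem, the $k$th term has $L^2(\mathbb R^d)$ norm $O(2^{-k(s+1+d/2)})$. Its spectrum lies in $\{|\xi|\le2^{k+1}\}$. Since $s>1$, the class $\mathcal S_1$ is bounded in $H^{2+d/2}$.

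Estimate the tensor Legendre coefficients of degree at most $m$ by sample averages. Since $\mathbb E[Y^2\mid X]$ is uniformly bounded, the risk is $O(m^d/n+m^{-4-d})$. Taking $m\asymp n^{1/(2d+4)}$ completes the proof. ∎

### B.3 Sup-norm estimation

*Proof of Proposition 4.2.* For (a), let $F_A=f(A,\cdot)\mathbf 1_{[-\pi,\pi]}$. Then
$$\partial_ih(x)=\frac1{2\pi}\,\mathbb E_A\Big[A_i\int\sigma'(t)F_A(t-A^\top x)\,dt\Big].$$
The claim follows because $\sigma'$ is bounded and $\|F_A(\cdot-\eta)-F_A\|_{L^1}\lesssim|\eta|^\beta$.

For (b), let $T$ be a power of two, and compare the sources $0$ and $\frac12T^{-\beta}\cos(TB)$. The second gives
$$h(x)=\tfrac14T^{-s-\beta}\,\mathbb E_A\cos(TA^\top x).$$
Thus $h(0)=T^{-s-\beta}/4$, while Plancherel's theorem gives $\|h\|^2\lesssim T^{-2s-2\beta-d}$. Choose $T\asymp n^{1/(2s+2\beta+d)}$ so that the Kullback–Leibler divergence $n\|h\|^2/2$ is at most $1/2$. By Pinsker's inequality, the two laws of the data have total variation distance at most $1/2$. Under one of them, any estimator therefore errs at the origin by at least $T^{-s-\beta}/8$ with probability at least $1/4$. ∎
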